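# Multiscale Scanning and the Optimal Komlós–Major–Tusnády Rate in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale Fisher and Cochran–Mantel–Haenszel (CMH) scans break a contingency table into overlapping $2\times2$ windows. We determine how closely the whole table, at all resolutions together, can be matched by its Gaussian limit under independence. For $n$ observations, the smallest possible uniform error in the cumulative counts has exact order $(\log n)^{3/2}$. This holds for the table of ranks, for the bivariate uniform empirical process, and for the sequential uniform empirical process with its Kiefer limit. For the last two, the classical lower and upper bounds were $\log n$ and $(\log n)^2$. The optimal order is attained by a field built from the randomized window $p$-values, and the lower bound holds for every coupling. We also obtain an upper bound for the stratified CMH process, which is $o(\sqrt n)$ once the average stratum size exceeds $(\log n)^{1+\epsilon}$.

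## 1 Introduction

Dependence between two variables may appear at any location and scale, so a nonparametric test has to examine many overlapping parts of one table. Ma and Mao (2019) showed that, under independence and given the margins, the law of a table factorizes into hypergeometric laws of coarse-to-fine $2\times2$ windows. Kang, Mao and Ma (2026) carried this factorization to stratified tables and combined it with the statistic of Cochran (1954) and Mantel and Haenszel (1959) to test conditional independence.

These results describe the joint null behavior of the dyadic window $p$-values. A stronger description would replace the entire table by one Gaussian field, with an error bound valid for all rectangles at once. The quality of such a replacement determines the scales at which general scan statistics can be studied through their Gaussian counterparts.

In one dimension the answer is classical. Komlós, Major and Tusnády (1975; KMT) coupled the cumulative counts of a uniform sample with a Brownian bridge within $O(\log n)$, and this order is optimal. With two indices their method loses a logarithm. They obtained $O(\log^2 n)$ for the process of Kiefer (1972), indexed by sample size and location. Tusnády (1977) obtained the same order for uniform points in the square, and Castelle and Laurent-Bonvalot (1998) gave detailed proofs of both results. The available lower bound is the order $\log n$ inherited from one dimension; see Csörgő and Révész (1981). To our knowledge, neither order has been improved. Other work treats higher dimensions, general function classes or dependent data (Beck, 1985; Massart, 1989; Bonnerjee and Karmakar, 2026; Cattaneo, Masini and Underwood, 2026).

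We close this gap. The optimal order is $(\log n)^{3/2}$, whether both margins, one margin or neither margin of the table is fixed.

The upper bound uses the dyadic quantile construction of KMT and Tusnády, which coincides with a randomized multiscale Fisher scan. Our contribution is its analysis. A point lies in about $\log^2n$ relevant windows, each with an error of order one, and adding absolute errors gives the classical bound. By the factorization, however, the errors are martingale differences up to an explicit quadratic term, even for windows that cross. Their sum is of order $\log n$ at a given point, and the supremum costs a further $\sqrt{\log n}$.

The lower bound uses the window structure in the opposite direction, to build a probability density by prescribing a small association in every window. This plays the role of the Riesz products of Halász (1981) and Temlyakov (1995), which use rectangles of a single area, whereas we need all areas together. Optimizing over the associations gives a Lipschitz functional that detects the skewness of counts at every scale. The exponent $3/2$ also occurs for the combinatorial discrepancy of rectangles (Nikolov, 2017; see Wei, 2026, for tight planar bounds). That problem concerns colorings, and we use no result about it.

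## 2 Method

Let $n\ge2$. A *margin* is a sequence of $n$ independent variables in $(0,1]$. It is *free* if each is uniform on $(0,1]$, and *fixed* if the $i$th is uniform on $((i-1)/n,i/n]$. Take independent margins $(x_i)$ and $(y_i)$ and an independent uniform permutation $\pi$, and put
$$N(s,t)=\#\{i:x_i\le s,\ y_{\pi(i)}\le t\}.$$
A fixed margin represents ranks or arrival times. Its random jitter is a convenience and has no effect at multiples of $1/n$. Let $G$ be the continuous centered Gaussian field specified in Table 1.

| Margins | $N$ describes | Covariance of $G/\sqrt n$ |
|---|---|---|
| both fixed | the table of ranks | $(s\wedge s'-ss')(t\wedge t'-tt')$ |
| $x$ fixed, $y$ free | the sequential empirical process | $(s\wedge s')(t\wedge t'-tt')$ |
| both free | iid uniform points in the square | $(s\wedge s')(t\wedge t')-ss'tt'$ |

**Table 1:** The three sampling models.

The error of a coupling of $N$ and $G$ is
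$$\Delta_n=\sup_{0\le s,t\le1}|N(s,t)-nst-G(s,t)|.$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 A Gaussian field from the scan

For a dyadic interval $I\subseteq(0,1]$, open on the left, let $h_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $\Lambda_I(s)=|I|^{-1}\int_0^sh_I$. A *window* is a product $R=I\times J$ of dyadic intervals. Write $h_R=h_I\otimes h_J$, $\Lambda_R=\Lambda_I\otimes\Lambda_J$ and $m_R=n|R|$. With $N(f)=\sum_if(x_i,y_{\pi(i)})$, the $2\times2$ table in $R$ is determined by
$$M_R=N(1_R),\quad U_R=N(h_I\otimes1_J),\quad V_R=N(1_I\otimes h_J),\quad H_R=N(h_R).$$
The first three are functions of the margins and of the $H_{R'}$ with $R'\supsetneq R$. Let $\mathsf F_R$ be the distribution function of $H_R$ under Fisher's hypergeometric law for a $2\times2$ table with these totals.

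The multiscale factorization (Ma and Mao, 2019; Kang, Mao and Ma, 2026, Theorem 5) states that, given the margins, the joint mass function of the $H_R$ down to any finite depth is the product of these hypergeometric mass functions. List the windows by decreasing area. Then $H_R$ has conditional law $\mathsf F_R$ given the margins and all earlier windows.

> **Algorithm 1** (Gaussian field of a scan).
>
> 1. With independent uniform variables $\upsilon_R$, compute the randomized one-sided Fisher $p$-values $p_R=(1-\upsilon_R)\mathsf F_R(H_R-)+\upsilon_R\mathsf F_R(H_R)$.
> 2. Set $\xi_R=\Phi^{-1}(p_R)$, and let $\mathbb B$ be the continuous version of $\sum_R|R|^{1/2}\xi_R\Lambda_R$.
> 3. If the $x$ margin is free, couple it with a Brownian bridge $\mathbb B_1$ by the one-dimensional KMT theorem. Otherwise set $\mathbb B_1=0$. Define $\mathbb B_2$ from the $y$ margin likewise, using independent randomization.
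> 4. Return $G(s,t)=\sqrt n\{\mathbb B(s,t)+t\mathbb B_1(s)+s\mathbb B_2(t)\}$.

The $\xi_R$ are independent standard normal variables, independent of the margins, and $H_R=\mathsf F_R^{-1}(\Phi(\xi_R))$. The series for $\mathbb B$ is the tensor Schauder expansion of the field in the first row of Table 1. Hence $G$ has the required law in each model.

**Theorem 1** (Accuracy of the scan). *In each model of Table 1, Algorithm 1 satisfies, for all $n\ge2$ and $x\ge0$,*
$$\mathbb P\left\{\Delta_n>C\sqrt{\log n}\,(\log n+x)\right\}\le e^{-x}.$$

The classical inequalities have $\log n$ in place of $\sqrt{\log n}$.

### 2.2 Arbitrary couplings

Algorithm 1 proceeds from coarse to fine. A general coupling could use the fine structure of the sample to offset errors at coarse scales. This freedom gains at most a constant factor.

**Theorem 2** (Optimality). *In each model of Table 1, every coupling of $N$ and $G$ satisfies*
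$$\mathbb P\left\{\Delta_n\le c(\log n)^{3/2}\right\}\le Cn^{-1/16}.$$
*Consequently, the infimum of $\mathbb E\Delta_n$ over couplings has order $(\log n)^{3/2}$ as $n\to\infty$.*

The two theorems also settle the almost sure problem. A Kiefer process $\mathbb K$ is a continuous centered Gaussian field on $[0,\infty)\times[0,1]$ with covariance $(u\wedge u')(t\wedge t'-tt')$. For iid uniform $Y_1,Y_2,\dots$, put
$$\Delta_n^*=\max_{k\le n}\sup_t\Big|\sum_{i\le k}(1_{Y_i\le t}-t)-\mathbb K(k,t)\Big|.$$

**Corollary 1** (Kiefer approximation). *Some coupling satisfies $\limsup_n\Delta_n^*/(\log n)^{3/2}\le C$ almost surely. Every coupling satisfies $\liminf_n\Delta_n^*/(\log n)^{3/2}\ge c$ almost surely.*

### 2.3 Stratified tables

Consider $n$ iid observations of real variables $X$ and $Y$ that are independent given a stratum label. Condition on the labels and on the order statistics of $X$ and $Y$ within each stratum. Suppose there are $T$ nonempty strata, with sizes $n_t$ and marginal empirical distribution functions $\hat F_t,\hat G_t$. Let $n_t(x,y)$ count the observations in stratum $t$ with $X\le x$ and $Y\le y$. The CMH numerator for the table cut at $(x,y)$ and its Gaussian counterpart are
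$$\mathcal C(x,y)=\sum_t\{n_t(x,y)-n_t\hat F_t(x)\hat G_t(y)\},\qquad \mathcal G(x,y)=\sum_t\sqrt{n_t}\,\mathbb B^{(t)}(\hat F_t(x),\hat G_t(y)),$$
where the $\mathbb B^{(t)}$ are independent copies of $\mathbb B$.

**Corollary 2** (The CMH process). *For every value of the conditioning variables, there is a coupling with*
$$\mathbb E\sup_{x,y}|\mathcal C-\mathcal G|\le C\sqrt{T\min(T,\log n)}\,\log^{3/2}(en/T).$$

The bound is $o(\sqrt n)$ if $n/T\ge(\log n)^{1+\epsilon}$ for some fixed $\epsilon>0$.

## 3 Concluding remarks

Under independence, the $p$-values of a multiscale scan are the coordinates of a Gaussian field that follows the table as closely as any coupling can, up to a constant factor. The proof of Theorem 2 identifies the obstruction as the third cumulant of the counts, accumulated over $\log^2n$ window shapes.

We have not determined the best constants or the order in three or more dimensions. Corollary 2 gives no useful bound for strata of bounded size. It also assumes independence within strata, so the bias from discretizing a continuous confounder must be controlled separately.

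# Supplementary Materials

## S1 Proofs of the results in the main text

### S1.1 Proof of Theorem 1

Two lemmas are needed. The first treats the three sampling models together.

**Lemma S1.** *For bounded measurable $f$, $\mathbb Ee^{N(f)}\le\exp\{\frac n2\int(e^{2f}-1)\}$. If $\int f=0$, this is at most $\exp\{n\int f^2e^{2|f|}\}$.*

*Proof.* Let $a_{ij}=\mathbb Ee^{f(x_i,y_j)}$. The permanent inequality of Carlen, Lieb and Loss (2006) gives
$$\mathbb Ee^{N(f)}=\mathbb E\prod_ia_{i\pi(i)}\le\prod_i\Big(\frac1n\sum_ja_{ij}^2\Big)^{1/2}.$$
Now use $a_{ij}^2\le\mathbb Ee^{2f(x_i,y_j)}$, the inequality $v\le e^{v-1}$, and the fact that the average law in each margin is uniform. The second claim follows from $e^v-1-v\le v^2e^{|v|}/2$. ∎

The second lemma concerns one window, whose subscript we omit. The *past* consists of the margins and the variables of earlier windows.

**Lemma S2.** *Let $m\ge4$ and $\zeta^2=\{U^2+V^2+(M-m)^2\}/m$. On the event $\zeta^2\le m/16$, the variable $\varepsilon=H-UV/M-\sqrt m\,\xi$ satisfies*
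$$|\varepsilon|\le C(1+\xi^2+\zeta|\xi|),\qquad \mathbb E[e^{\vartheta\varepsilon}\mid\text{past}]\le e^{C\vartheta^2(1+\zeta^2)}\quad(|\vartheta|\le c).$$

*Proof.* Given the past, $(H+M+U+V)/4$ is hypergeometric. Thus $H$ has mean $UV/M$ and variance
$$\sigma^2=\frac{(M^2-U^2)(M^2-V^2)}{M^2(M-1)}.$$
Since $|U|,|V|,|M-m|\le m/4$, we have $\sigma^2\asymp M$ and $|\sigma-\sqrt m|\le C(1+\zeta)$.

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). By Feller (1943), for $\sigma\ge C$ and $0\le v\le c\sigma$, each standardized tail of $H$ at $v$ therefore equals $\{1-\Phi(v)\}\exp\{O((1+v^3)/\sigma)\}$. Inverting this estimate gives the usual quantile inequality (Mason and Zhou, 2012),
$$|H-UV/M-\sigma\xi|\le C(1+\xi^2)\qquad(|\xi|\le c\sigma).$$
If $|\xi|>c\sigma$ or $\sigma<C$, the same inequality follows from $|H-UV/M|\le2M\le C\sigma^2$. This proves the first claim.

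For $|\vartheta|\le c$, that claim gives $|\vartheta\varepsilon|\le1+\xi^2/4+C\vartheta^2\zeta^2$. Since $\varepsilon$ is conditionally centered, its conditional moment generating function is at most $1+C\vartheta^2(1+\zeta^2)e^{C\vartheta^2\zeta^2}$. The second claim follows. ∎

Let $p=\lceil\log_2n\rceil$. It suffices to show that
$$\mathbb P\{\Delta_n>C\sqrt p\,r\}\le Cn^2e^{-r}\qquad(r\ge p),$$
and then take $r=x+C\log n$.

*Step 1: reduction to one point.* Consider the grid of mesh $2^{-p}$. By Lemma S1, each grid strip contains at most $Cr$ points, except with probability $e^{-r}$. Increments of $G$ have variance at most $n(|s-s'|+|t-t'|)$. By Dudley's bound and Gaussian concentration, $G$ oscillates by at most $C\sqrt r$ on a given grid cell, except with probability $e^{-r}$. So we need only consider grid points.

At a grid point, the Haar expansion gives the finite sum
$$N(s,t)-nst=\sum_R\Lambda_R(s,t)H_R+t\{N(s,1)-ns\}+s\{N(1,t)-nt\}.$$
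For a free margin, the one-dimensional KMT theorem gives $\sup_s|N(s,1)-ns-\sqrt n\,\mathbb B_1(s)|\le Cr$, except with probability $e^{-r}$. For a fixed margin this supremum is at most $1$.

Fix a grid point with $s,t>0$. Let $I_i\ni s$ and $J_j\ni t$ be the dyadic intervals of lengths $2^{-i}$ and $2^{-j}$. Use the subscript $ij$ for $R_{ij}=I_i\times J_j$, and put
$$\lambda_{ij}=\Lambda_{R_{ij}}(s,t)\in[0,1/4],\qquad d_{ij}=H_{ij}-\sqrt{m_{ij}}\,\xi_{ij}.$$

Call a window *large* if $m_R\ge\kappa r$, where the constant $\kappa\ge4$ is chosen below. Then $R_{ij}$ is large exactly when $i+j<\ell$, for an integer $0\le\ell\le p$. Let $E$ be the event that $|\xi_R|\le9\sqrt r$ for all large windows, and that
$$\eta_I=\frac{N(h_I\otimes1)}{\sqrt{n|I|}},\qquad\eta'_I=\frac{N(1\otimes h_I)}{\sqrt{n|I|}}$$
are at most $9\sqrt r$ in absolute value whenever $n|I|\ge r$. Applying Lemma S1 to $\pm\sqrt{r/(n|I|)}\,h_I$ shows that $\mathbb P(E^c)\le Cn^2e^{-r}$. By a union bound over the grid, it remains to prove
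$$\mathbb P\Big(E\cap\Big\{\Big|\sum_{i,j}\lambda_{ij}d_{ij}\Big|>C\sqrt p\,r\Big\}\Big)\le Ce^{-r}.\tag{S1}$$

*Step 2: an envelope for large windows.* Set $\xi_{i,-1}=\eta_{I_i}$, $\xi_{-1,j}=\eta'_{J_j}$ and $\xi_{-1,-1}=0$. Let $\hat\xi_{ij}=H_{ij}/\sqrt{m_{ij}}$ for $i,j\ge0$, and $\hat\xi=\xi$ when an index is $-1$. We have
$$2^{i/2}1_{I_i}=\alpha_{i,-1}+\sum_{0\le k<i}\alpha_{ik}2^{k/2}h_{I_k},\qquad\alpha_{i,-1}=2^{-i/2},\quad\alpha_{ik}=\pm2^{-(i-k)/2},$$
and likewise for $J_j$ with coefficients $\beta_{jl}$. With sums starting at $-1$, it follows that
$$\frac{U_{ij}}{\sqrt{m_{ij}}}=\sum_{l<j}\beta_{jl}\hat\xi_{il},\qquad\frac{V_{ij}}{\sqrt{m_{ij}}}=\sum_{k<i}\alpha_{ik}\hat\xi_{kj},\qquad\frac{M_{ij}-m_{ij}}{\sqrt{m_{ij}}}=\sum_{k<i,\,l<j}\alpha_{ik}\beta_{jl}\hat\xi_{kl}.$$
Call these $\hat u_{ij},\hat v_{ij},\hat w_{ij}$. Let $u_{ij},v_{ij},w_{ij}$ be the same sums with $\xi$ in place of $\hat\xi$. Writing $q=i-k+j-l$, we obtain
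$$|\hat u_{ij}-u_{ij}|+|\hat v_{ij}-v_{ij}|+|\hat w_{ij}-w_{ij}|\le m_{ij}^{-1/2}\sum_{R_{kl}\supsetneq R_{ij}}2^{-q}|d_{kl}|.\tag{S2}$$

Define
$$D_{ij}=1+\sum_{k=-1}^i\sum_{l=-1}^j(2/3)^q\xi_{kl}^2.$$
Cauchy–Schwarz gives $u_{ij}^2+v_{ij}^2+w_{ij}^2\le CD_{ij}$. Also $D_{kl}\le(3/2)^qD_{ij}$ for $k\le i$ and $l\le j$. On $E$, every large window has $D_{ij}\le Cr\le Cm_{ij}/\kappa$. We claim that on $E$, for large windows,
$$\zeta_{ij}^2\le C_1D_{ij}\le m_{ij}/16,\qquad|d_{ij}|\le C_2D_{ij},\tag{S3}$$
where $C_1$ and $C_2$ do not depend on $\kappa$.

Argue by induction on $i+j$. The inductive hypothesis bounds the right side of (S2) by $16C_2D_{ij}/\sqrt{m_{ij}}$, which is at most $\sqrt{D_{ij}}$ when $\kappa$ is large. This gives the first inequality with an absolute $C_1$, and the second for large $\kappa$. Lemma S2 then gives $|d_{ij}|\le C(1+\xi_{ij}^2+\zeta_{ij}^2)$, which determines $C_2$ from $C_1$. Fixing $\kappa$ last proves (S3).

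Since $UV/M=\hat u\hat v/(1+\hat w/\sqrt m)$, (S2) and (S3) also give, on $E$,
$$|d_{ij}-\varepsilon_{ij}-u_{ij}v_{ij}|\le\frac{CD_{ij}^{3/2}}{\sqrt{m_{ij}}}\le C\omega_{ij}D_{ij},\qquad\omega_{ij}=2^{-(\ell-i-j)/2}.\tag{S4}$$

*Step 3: summing over large windows.* Sums in this step run over $i,j\ge0$ with $i+j<\ell$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard normal vector $\xi$ and a matrix $L$,
$$\mathbb P\{|\xi^\top L\xi-\operatorname{tr}L|>C(\|L\|_F\sqrt r+\|L\|_{op}r)\}\le2e^{-r}.\tag{S5}$$

Because $2\sqrt2/3<1$, exchanging the order of summation shows that on $E$,
$$\sum\omega_{ij}D_{ij}\le C\Big(r+\sum\omega_{ij}\xi_{ij}^2\Big),\qquad\sum D_{ij}\le C\Big(pr+\sum\xi_{ij}^2\Big).$$
The terms $r$ and $pr$ cover the constant in $D_{ij}$ and the entries with an index $-1$. We have $\omega_{ij}\le1$ and $\sum\omega_{ij}\le Cp$. By (S5), on $E$ and outside probability $Ce^{-r}$,
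$$\sum\omega_{ij}D_{ij}\le Cr,\qquad\sum D_{ij}\le Cpr.\tag{S6}$$
This controls the remainder in (S4).

Next, set $\varepsilon_{ij}=0$ on the predictable event $\zeta_{ij}^2>m_{ij}/16$. This changes nothing on $E$. By Lemma S2 and successive conditioning,
$$\mathbb E\exp\Big\{\vartheta\sum\lambda_{ij}\varepsilon_{ij}-C\vartheta^2\sum(1+\zeta_{ij}^2)\Big\}\le1.$$
Take $\vartheta=\pm c/\sqrt p$ and use (S3) and (S6). This gives $|\sum\lambda_{ij}\varepsilon_{ij}|\le C\sqrt p\,r$ on $E$, outside probability $Ce^{-r}$.

For the products, condition on margins satisfying the bounds in $E$. Write $u=u^0+L_1\xi$ and $v=v^0+L_2\xi$, where $\xi$ collects the at most $p^2$ scores of the large windows $R_{ij}$. The matrices $L_1,L_2$ have bounded absolute row and column sums, and hence bounded operator norms. Moreover,
$$|u^0_{ij}|\le9\cdot2^{-j/2}\sqrt r,\qquad|v^0_{ij}|\le9\cdot2^{-i/2}\sqrt r.$$
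Thus $\sum\lambda_{ij}u_{ij}v_{ij}$ has three parts:

- a constant of size at most $Cr$;
- a centered normal variable with variance at most $Cpr$;
- a quadratic form with operator norm at most $C$ and Frobenius norm at most $Cp$.

The quadratic form has trace zero, because $u_{ij}$ and $v_{ij}$ involve disjoint sets of scores. By (S5) and $p\le r$, the sum is at most $C\sqrt p\,r$ in absolute value, outside probability $Ce^{-r}$.

*Step 4: the remaining windows.* Let $f=\sum_{i+j\ge\ell}\lambda_{ij}h_{R_{ij}}$, so that $\int f=0$. The remaining part of the sum in (S1) is $N(f)$ minus a centered normal variable with variance $n\int f^2$.

The tail $\sum_{k\ge i}\Lambda_{I_k}(s)h_{I_k}$ is the difference between $1_{(0,s]}$ and its averages over intervals of length $2^{-i}$. It is therefore bounded by $1_{I_i}$ in absolute value. Sum first over $j$ for each $i<\ell$, and treat all $i\ge\ell$ together. This gives
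$$|f|\le\sum_{i=0}^\ell1_{R_{i,\ell-i}}.$$
The indices $i$ for which $R_{i,\ell-i}$ contains a given point are consecutive. Hence the right side is at least $k\ge1$ on a set of area at most $(\ell+1)2^{-\ell-k+1}$. Since $n2^{-\ell}<\kappa r$ and $e^{1/2}<2$,
$$n\int f^2e^{|f|/2}\le Cpr.$$
Apply Lemma S1 to $\pm f/(4\sqrt p)$. It gives $|N(f)|\le C\sqrt p\,r$ outside probability $2e^{-r}$. The normal variable obeys the same bound. This proves (S1). ∎

### S1.2 Proof of Theorem 2

We first treat a Poisson process $\Pi$ of intensity $\mu$ on the unit square. Put $F(s,t)=\Pi((0,s]\times(0,t])-\mu st$, and let $\mathbb W$ be a standard Brownian sheet.

**Lemma S3.** *For all large $\mu$ there is a functional $\Psi$, depending continuously on finitely many integrals of its argument, such that*
$$|\Psi(f)-\Psi(f')|\le2\|f-f'\|_\infty,\qquad\mathbb E\Psi(F)-\mathbb E\Psi(\sqrt\mu\,\mathbb W)\ge c(\log\mu)^{3/2}.$$
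*Both $\Psi(F)$ and $\Psi(\sqrt\mu\,\mathbb W)$ have variance at most $C\mu^2$.*

*Proof.* Let $b$ be a large multiple of $6$, and let $0<\delta\le1/8$ be small. Until these are fixed at the end of Step 5, constants do not depend on them. Put
$$K=\Big\lfloor\frac{\log\mu}{24\log b}\Big\rfloor,\qquad a=\frac{\delta}{\sqrt K}.$$
In this proof a window of *shape* $(i,j)$, where $0\le i,j<K$, is a product of $b$-adic intervals of lengths $b^{-i}$ and $b^{-j}$. The symbol $o(1)$ refers to $K\to\infty$.

*Step 1: test functions and their third moments.* Let $g$ take the values $\frac1{10}(1,-5,10,-10,5,-1)$ on the successive sixths of $(0,1]$, and let $\Gamma(x)=\int_0^xg$. These values form a fifth difference. Hence $\Gamma(1)=0$, and $\Gamma$ is orthogonal to polynomials of degree at most three. It interpolates $\frac1{60}(0,1,-4,6,-4,1,0)$ linearly, so
$$\int\Gamma^3=\frac{27}{6\cdot60^3}\ne0.$$

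Let $g_I$ and $\Gamma_I$ be $g$ and $\Gamma$ transported affinely to $I$, and zero elsewhere. Put $e_I=\Gamma_I/\|\Gamma_I\|_2$ and $e_R=e_I\otimes e_J$. If $I\subsetneq I'$, then $e_{I'}$ is affine on $I$. Therefore the $e_R$ are orthonormal. Also, $\int e_Ie_{I'}e_{I''}=0$ unless the intervals are nested and the smallest occurs at least twice. In that case we have $|\int e_I^2e_{I'}|\le C|I'|^{-1/2}$.

Consequently, a triple of windows with $\int e_Re_{R'}e_{R''}\ne0$ can be ordered so that $R=I\times J$ and
$$(R',R'')=(I\times J,\ I'\times J')\quad\text{or}\quad(I'\times J,\ I\times J'),$$
where $I'\supseteq I$ and $J'\supseteq J$ are larger by factors $b^{k_1}$ and $b^{k_2}$. A *type* $\iota$ consists of $(k_1,k_2)$ and the choice of pairing, with coinciding pairings identified. Put $|\iota|=k_1+k_2$. For functions of a vector $z=(z_R)$, we obtain
$$\mathcal T:=\int\Big(\sum_Re_R(\omega)\partial_R\Big)^3d\omega=\sum_R|R|^{-1/2}\sum_\iota c_{\iota,R}\,\partial_R\partial_{R'}\partial_{R''},\qquad|c_{\iota,R}|\le Cb^{-|\iota|/2}.\tag{S7}$$
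The coefficient is zero if $I'$ or $J'$ does not exist. The single type with $|\iota|=0$ has coefficient $\gamma=(\int e_{(0,1]}^3)^2>0$. Define
$$Q_R=\sum_\iota c_{\iota,R}(z_{R'}z_{R''}-1_{R'=R''})=\gamma(z_R^2-1)+Q'_R.$$

*Step 2: densities with prescribed associations.* Take numbers $\theta_R\in[0,1]$. At a point $(s,t)$, let $I_i\times J_j$ be the window of shape $(i,j)$ containing it, and use the subscript $ij$ for that window. Put $\sigma_i=g_{I_i}(s)$ and $\tau_j=g_{J_j}(t)$. Starting from $A_{i0}=B_{0j}=0$, define
$$A_{i,j+1}=A_{ij}+\frac{a\chi_{ij}\theta_{ij}\tau_j}{1+B_{ij}\tau_j},\qquad B_{i+1,j}=B_{ij}+\frac{a\chi_{ij}\theta_{ij}\sigma_i}{1+A_{ij}\sigma_i},\tag{S8}$$
where $\chi_{ij}=(1-4A_{ij}^2)(1-4B_{ij}^2)$.

Since $a\le1/8$, induction gives $|A_{ij}|,|B_{ij}|<1/2$, with increments at most $2a$. The quantities $A_{ij},B_{ij},\chi_{ij}$ are constant on each window $R$ of shape $(i,j)$. Their values $A_R,B_R,\chi_R$ depend only on the $\theta_{R'}$ with $R'\supsetneq R$.

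Set $\nu_{00}=1$ and
$$\nu_{i+1,j}=\nu_{ij}(1+A_{ij}\sigma_i),\qquad\nu_{i,j+1}=\nu_{ij}(1+B_{ij}\tau_j).$$
These rules are consistent, since by (S8) both routes give
$$\nu_{i+1,j+1}=\nu_{ij}\{(1+A_{ij}\sigma_i)(1+B_{ij}\tau_j)+a\chi_{ij}\theta_{ij}\sigma_i\tau_j\}.\tag{S9}$$
As $\int g=0$, the function $\nu=\nu_{KK}$ is a probability density whose average over a window of shape $(i,j)$ is $\nu_{ij}$. Write $\nu(R)$ for its mass on $R$, and let $[f]_R=|R|^{-1}\int(g_I\otimes g_J)f$. Telescoping (S9) in both indices yields
$$\sum_R\nu(R)(A_RB_R+a\chi_R\theta_R)[f]_R=\int f(\nu-1),\tag{S10}$$
which is at most $2\|f\|_\infty$ in absolute value.

Under $\nu$, the conditional mean of $\tau_j/(1+B_{ij}\tau_j)$ given the window of shape $(i,j)$ is zero. Thus $A_{ij}$ is a martingale in $j$. The same holds for $B_{ij}$ in $i$, and so
$$\int A_{ij}^2\,\nu\le4\delta^2,\qquad\int B_{ij}^2\,\nu\le4\delta^2.\tag{S11}$$

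*Step 3: optimizing the associations.* Define
$$\phi(z)=\max_\theta\sum_R|R|^{1/2}\nu(R)\{A_RB_Rz_R+a\chi_R(\theta_Rz_R-\theta_R^2/2)\}.$$
This is a maximum of affine functions. Its Euclidean Lipschitz constant is at most $\sum_{i,j}b^{-(i+j)/2}\le C$. From now on $\theta$ is a measurable choice of maximizer. At almost every $z$,
$$\partial_R\phi=|R|^{1/2}\nu(R)(A_RB_R+a\chi_R\theta_R).\tag{S12}$$

Changing $\theta_R$ affects only the summand of $R$ and those of windows $S\subsetneq R$. Suppose $S$ is $k_1$ and $k_2$ levels below $R$ in the two directions, and let $k=k_1+k_2$. The recursion (S8) has bounded derivatives in $(A,B)$. By induction, the derivatives of $A_S$, $B_S$ and $\chi_S$ in $\theta_R$ are at most $C^ka\chi_R$ in absolute value. The same bound holds for $\log\nu(S)$, because $\nu_{ij}=\prod_{i'<i}(1+A_{i'j}\sigma_{i'})$. Also $\nu(S)\le(3/2)^k\nu(R)|S|/|R|$.

The derivative of the objective in $\theta_R$ is therefore $a\chi_R|R|^{1/2}\nu(R)(z_R-\theta_R+\epsilon_R)$, where
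$$|\epsilon_R|\le\sum_{k_1+k_2\ge1}(C/\sqrt b)^{k_1+k_2}\operatorname{avg}_S(1+|z_S|).\tag{S13}$$
The average is over the windows $S\subset R$ with the given lags, and is zero if there are none. Let $\psi(x)=\min(1,\max(0,x))$. The first-order condition on $[0,1]$ gives $\theta_R=\psi(z_R+\epsilon_R)$. In particular, $|\theta_R-\psi(z_R)|\le|\epsilon_R|$.

*Step 4: the main term.* Let $z$ be standard normal. For a family of random variables $X_R$, write
$$\langle X\rangle=K^{-2}\,\mathbb E\sum_R\nu(R)X_R=K^{-2}\,\mathbb E\int\sum_{R\ni\omega}X_R\,\nu(\omega)\,d\omega.$$
This is an average with total weight one. Although $\nu$ depends on $z$, it can select only among at most $b^{2K}$ sums of $K^2$ terms.

Suppose each $X_R$ has subexponential norm at most $\rho$. Suppose also that the shapes split into two classes, within each of which variables of different shapes are independent. Bernstein's inequality for the maximum of those sums gives, for $K\ge\log b$,
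$$|\langle X-\mathbb EX\rangle|\le C\rho\sqrt{(\log b)/K}.\tag{S14}$$

Applying (S14), and using (S13) term by term, we get
$$\langle z^2\rangle\le C,\qquad\langle|\epsilon|\rangle\le Cb^{-1/2},\qquad\langle\psi(z)(z^2-1)\rangle=c_0+o(1),$$
where $c_0=(1-e^{-1/2})/\sqrt{2\pi}>0$. The inequality $2|z_{R'}z_{R''}|\le z_{R'}^2+z_{R''}^2$ and (S7) give
$$\langle|Q'|\rangle\le Cb^{-1/2}\langle z^2\rangle\le Cb^{-1/2}.$$

For $L\ge1$ we have $|z_R^2-1|\le L+(z_R^2-L)_+$ and $\mathbb E(z_R^2-L)_+\le1/L$. Use (S14) and optimize over $L$. For any random weights $w_R\in[0,1]$, this gives
$$\langle w|z^2-1|\rangle\le2\langle w\rangle^{1/2}+o(1).\tag{S15}$$
Take $w_R=|\chi_R\theta_R-\psi(z_R)|$. Since $1-\chi\le4A^2+4B^2$, (S11) gives $\langle w\rangle\le32\delta^2+Cb^{-1/2}$. Hence
$$\langle\chi\theta Q\rangle\ge\gamma c_0-C(\delta+b^{-1/4})-o(1).\tag{S16}$$

*Step 5: the product term.* We show that
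$$|\langle ABQ\rangle|\le Ca\{\delta^{1/2}+b^{-1/4}+o(1)\}.\tag{S17}$$
The idea is that $\nu AB$ is locally close to a function of $s$ times a function of $t$, while $Q$ has small correlation with every such product.

Fix a shape $(i,j)$. For $0\le k\le\min(i,j)$, define
$$P_k=\frac{\nu_{i,j-k}\,\nu_{i-k,j}}{\nu_{i-k,j-k}}A_{i,j-k}B_{i-k,j}.$$
Then $P_0=\nu_{ij}A_{ij}B_{ij}$ and $P_{\min(i,j)}=0$. Let $k<\min(i,j)$, and let $S$ be a window of shape $(i_0,j_0)=(i-k,j-k)$. On $S$,
$$P_k=\nu_{i_0j_0}f_1f_2,\qquad P_{k+1}=\nu_{i_0j_0}\,\varrho\,\tilde f_1\tilde f_2,$$
where
$$f_1=A_{ij_0}\prod_{i_0\le i'<i}(1+A_{i'j_0}\sigma_{i'}),\qquad f_2=B_{i_0j}\prod_{j_0\le j'<j}(1+B_{i_0j'}\tau_{j'}).$$
Here $\tilde f_1$ is $f_1$ with $j_0-1$ in place of $j_0$, and $\tilde f_2$ is $f_2$ with $i_0-1$ in place of $i_0$. By (S9), $\varrho=1+O(a)$ is constant on $S$.

On $S$, the functions $f_1,\tilde f_1$ depend only on $I_i$, and $f_2,\tilde f_2$ only on $J_j$. All four are bounded by $2^k$. By (S8), $|f_1-\tilde f_1|$ and $|f_2-\tilde f_2|$ are at most $Ca2^k$. We use the identity
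$$P_k-P_{k+1}=\nu_{i_0j_0}\{(f_1-\varrho\tilde f_1)f_2+\varrho\tilde f_1(f_2-\tilde f_2)\}.$$
For $k=0$, its absolute value is at most $Ca\nu_{ij}(|A_{ij}|+|B_{ij}|+a)$. For $k\ge1$, define
$$Y_{S,k}=\max_{|v_1|,|v_2|\le1}\big|\operatorname{avg}\,v_1(I)v_2(J)Q_{I\times J}\big|.$$
The average is over the $b^k\times b^k$ windows lying $k$ levels below $S$ in both directions, and is zero if there are none. Multiply the identity by $Q_{ij}$, integrate, and sum over $k$ and $(i,j)$. The result is
$$|\langle ABQ\rangle|\le Ca\langle(|A|+|B|+a)|Q|\rangle+Ca\sum_{k\ge1}4^k\langle Y_{\cdot,k}\rangle.\tag{S18}$$
By (S11), (S15) and the bound on $\langle|Q'|\rangle$, the first average is at most $C(\delta^{1/2}+b^{-1/2})+o(1)$.

To bound $Y_{S,k}$, consider one type $\iota$. Let $X_{IJ}$ be $b^{|\iota|/2}$ times its contribution to $Q_{I\times J}$. Two applications of Cauchy–Schwarz bound the corresponding maximum by $Z_S\ge0$, where
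$$Z_S^4=\operatorname{avg}\,X_{I_1J_1}X_{I_1J_2}X_{I_2J_1}X_{I_2J_2}.$$
Each $X_{IJ}$ is centered, has bounded fourth moment, and depends only on coordinates indexed by windows inside $I'\times J'$. The four factors are therefore independent unless $I_1'=I_2'$ or $J_1'=J_2'$. These exceptions form a fraction at most $2b^{|\iota|-k}$ of the terms. Thus $\mathbb EZ_S^4\le Cb^{|\iota|-k}$.

The variable $Z_S^4$ is a nonnegative Gaussian polynomial of degree at most eight. Hypercontractivity (Janson, 1997, Chapter 5) gives $\|Z_S^4\|_q\le Cq^4\,\mathbb EZ_S^4$ for $q\ge2$. Hence $Z_S$ has subexponential norm at most $Cb^{(|\iota|-k)/4}$.

For fixed $\iota$ and $k$, the variable $Z_S$ uses coordinates of at most two shapes, at fixed offsets from the shape of $S$. The dependence graph on shapes is therefore a union of paths, which can be two-colored. So (S14) applies, and
$$\langle Y_{\cdot,k}\rangle\le C\sum_\iota b^{-|\iota|/2}b^{(|\iota|-k)/4}\le Cb^{-k/4}.$$
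For large $b$, substitution in (S18) proves (S17).

Now fix $\delta$ small and $b$ large. Combining (S12), (S16) and (S17), we obtain for large $K$
$$\sum_R|R|^{-1/2}\mathbb E[\partial_R\phi\,Q_R]=K^2\langle(AB+a\chi\theta)Q\rangle\ge\tfrac12\gamma c_0\delta K^{3/2}.\tag{S19}$$

*Step 6: comparing Poisson and Gaussian noise.* Let $\varsigma=\int\Gamma^2$, and let $z'$ be an independent standard normal vector. Define
$$z_R(f)=\frac{[f]_R}{\varsigma\sqrt{\mu|R|}},\qquad\bar\phi(z)=\mathbb E\phi\Big(\frac{z+z'}{\sqrt2}\Big),\qquad\Psi(f)=\varsigma\sqrt\mu\,\bar\phi(z(f)).$$
By (S10), $\Psi$ is an average of maxima of affine functionals that are $\sqrt2$-Lipschitz in the uniform norm. So it has the required Lipschitz property.

Write $e=(e_R)$. Integration by parts gives $z(F)=\mu^{-1/2}\int e\,dF$. It also shows that $z^{(0)}=z(\sqrt\mu\,\mathbb W)$ is standard normal. Both vectors are centered, with identity covariance and dimension at most $\mu$. The variance bounds follow from the Euclidean Lipschitz bound on $\phi$.

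Gaussian smoothing of a Lipschitz function bounds the derivatives of $\bar\phi$ of orders one to six by $C$, as multilinear forms on unit vectors. Also $|e(\omega)|\le Cb^K$. With $\Pi_u$ an independent Poisson process of intensity $u\mu$, interpolate by
$$z^{(u)}=\mu^{-1/2}\int e\,(d\Pi_u-u\mu\,d\omega)+\sqrt{1-u}\,z^{(0)},\qquad0\le u\le1.$$
For smooth $\varphi$ with bounded derivatives, the Poisson and heat generators give
$$\frac d{du}\mathbb E\varphi(z^{(u)})=\mu\,\mathbb E\int\Big\{\varphi\Big(z^{(u)}+\frac e{\sqrt\mu}\Big)-\varphi(z^{(u)})-\frac{\nabla\varphi(z^{(u)})[e]}{\sqrt\mu}-\frac{\nabla^2\varphi(z^{(u)})[e,e]}{2\mu}\Big\}d\omega.$$
For $\varphi=\bar\phi$, Taylor's formula shows that this equals
$$\frac{\mathbb E\mathcal T\bar\phi(z^{(u)})}{6\sqrt\mu}+O(b^{4K}/\mu).$$
For $\varphi=\mathcal T\bar\phi$, it is $O(b^{6K}/\sqrt\mu)$. Since $b^{6K}\le\mu^{1/4}$, integration in $u$ yields
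$$\mathbb E\Psi(F)-\mathbb E\Psi(\sqrt\mu\,\mathbb W)=\frac\varsigma6\,\mathbb E\mathcal T\bar\phi(z^{(0)})+O(\mu^{-1/4}).$$

Finally, for standard normal $z$, Gaussian integration by parts gives
$$\mathbb E\,\partial_R\partial_{R'}\partial_{R''}\bar\phi(z^{(0)})=2^{-3/2}\,\mathbb E[\partial_R\phi(z)(z_{R'}z_{R''}-1_{R'=R''})].$$
By (S7), $\mathbb E\mathcal T\bar\phi(z^{(0)})$ is $2^{-3/2}$ times the left side of (S19). As $b$ is fixed, $K\asymp\log\mu$, and the lemma follows. ∎

We now prove Theorem 2 by restricting to a corner where all three models are nearly Poisson. We may assume that $n$ is large. Put $k=\lceil n^{5/8}\rceil$ and $\Omega=(0,k/n]^2$.

The number $Z$ of points in $\Omega$ is binomial or hypergeometric, with mean $k^2/n$. In either case it is distributed as a sum of independent Bernoulli variables. Le Cam's inequality bounds its total variation distance from the Poisson law with the same mean by
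$$\mathbb EZ-\operatorname{Var}Z\le2k^3/n^2\le Cn^{-1/8}.$$
Given $Z$, list these points in random order. They are independent and uniform on $\Omega$, conditioned, for each fixed margin, to occupy distinct intervals $((i-1)/n,i/n]$. Removing that conditioning costs at most $\mathbb EZ^2/k\le Cn^{-1/8}$ in total variation. After enlarging the probability space, the points in $\Omega$ therefore agree with a Poisson process of intensity $n$, outside probability $Cn^{-1/8}$.

We may likewise adjoin a Brownian sheet $\mathbb W$ such that $\mathbb W-G/\sqrt n$ equals, in the three models respectively,
$$t\mathbb W(s,1)+s\mathbb W(1,t)-st\mathbb W(1,1),\qquad t\mathbb W(s,1),\qquad st\mathbb W(1,1).$$
Then
$$\mathbb E\sup_\Omega|G-\sqrt n\,\mathbb W|\le C\sqrt n\,(k/n)^{3/2}\le Cn^{-1/16}.$$
So this supremum is at most $1$ outside probability $Cn^{-1/16}$.

Let $\mu=\lfloor n^{1/20}\rfloor$. The corner contains $\mu^4$ disjoint squares of area $\mu/n$. In square $v$, take the rectangular increments of the centered Poisson field and of $\sqrt n\,\mathbb W$, and transport them to the unit square. Call the results $F_v$ and $G_v$. The $F_v$ are independent copies of $F$, and the $G_v$ are independent copies of $\sqrt\mu\,\mathbb W$.

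Apply Chebyshev's inequality to each family separately. Whatever the dependence between the families, Lemma S3 gives
$$\mu^{-4}\sum_v\{\Psi(F_v)-\Psi(G_v)\}\ge c(\log\mu)^{3/2}-2$$
outside probability $C\mu^{-2}$. On the preceding events, $\|F_v-G_v\|_\infty\le4(\Delta_n+1)$ for every $v$. The left side is then at most $8(\Delta_n+1)$, which proves the probability bound. The statement about expectations follows from this bound and Theorem 1. ∎

### S1.3 Proof of Corollary 1

Split the indices into consecutive blocks of lengths $n_j=2^{2^j}$, $j\ge0$. Apply Theorem 1 in the sequential model independently to each block. Concatenating the Gaussian increments gives a Kiefer process.

Take $x=\log n_j$. By the Borel–Cantelli lemma, the error in block $j$ is eventually at most $C2^{3j/2}$. If $n$ lies in block $j\ge1$, then $2^j\le2\log_2n$. Summing the block errors proves the upper bound.

Given any coupling, adjoin an independent fixed margin $(x_i)$. Use the points $(x_i,Y_i)$ and the field $G(s,t)=\mathbb K(ns,t)$. The oscillation bound in Step 1 of Section S1.1 gives $\Delta_n\le\Delta_n^*+C\sqrt{\log n}$ outside probability $C/n$. Apply Theorem 2 and the Borel–Cantelli lemma along $n=2^j$. Since $\Delta_n^*$ is nondecreasing, the lower bound extends to all large $n$. ∎

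### S1.4 Proof of Corollary 2

Break ties independently at random. Given the conditioning variables, the pairings of ranks are independent uniform permutations, one for each stratum. Apply Theorem 1 to each, with both margins fixed. Strata of size one contribute nothing.

The resulting error fields $\mathcal E_t(x,y)$ are independent and centered, and $\mathbb E\|\mathcal E_t\|_\infty^2\le C\log^3(e^2n_t)$. The function $\log^3(e^2u)$ is concave for $u\ge1$, so
$$\mathcal V:=\sum_t\mathbb E\|\mathcal E_t\|_\infty^2\le CT\log^3(en/T).$$
The triangle and Cauchy–Schwarz inequalities give $\mathbb E\|\sum_t\mathcal E_t\|_\infty\le\sqrt{T\mathcal V}$. There are at most $(n+1)^2$ distinct cuts. Symmetrization and the maximal inequality for Rademacher sums therefore also give the bound $C\sqrt{\mathcal V\log n}$. Taking the smaller of the two completes the proof. ∎
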